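\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\Sn}{\mathbb S^n}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title[The critical speed for target tracking on a sphere]{The critical speed for target tracking on a sphere without acceleration information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the second-order multi-agent system of Choi, Kwon and Seo on $\Sn$, $n\ge2$, in which the agents know the position and velocity of a target but not its acceleration. We find an explicit critical speed $v_*$, depending only on $n$ and the two tracking coefficients. Suppose that the speed of the target is at most $V<v_*$, and that its acceleration and the inter-agent force are sufficiently small. Then, from almost every initial state, the agents merge and follow the target with an error at most proportional to its acceleration. The smallness conditions do not depend on the number of agents. If $V>v_*$ and the inter-agent coefficient is nonnegative at zero distance, then a target with speed at most $V$ and arbitrarily small acceleration can keep an open set of initial states near its antipode forever. A single agent can also be trapped under general isotropic proportional-derivative laws with constant damping, subject to attraction, consistency and nondegeneracy conditions. A correction that is quadratic in the velocities, and uses no acceleration, removes the speed restriction from the rendezvous theorem.
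\end{abstract}

\maketitle

\section{Introduction}

In a target tracking problem, a group of agents must approach a moving target and remain close to it, using what they can observe of its motion. For double integrator agents in a flat space, the position and velocity of the target are enough. Under a proportional-derivative (PD) law, the tracking error is a damped oscillator driven by the acceleration of the target. Hence a small acceleration gives a small asymptotic error, whatever the initial state and the speed of the target.

On a compact manifold, a smooth feedback cannot attract every initial state, and the natural goal is convergence from almost every one. Bullo and Murray \cite{BM} developed PD tracking with feedforward on manifolds, and Welde and Kumar \cite{WK} obtained almost global tracking on homogeneous spaces, including spheres. These controllers use the acceleration of the target. So does the recent controller on the hyperboloid in \cite{SSRS}, whose authors name acceleration-free tracking as a further direction. For multi-agent tracking on more general manifolds, see \cite{ABHY,AH,LWR}.

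Choi, Kwon and Seo \cite{CKS} proposed a multi-agent law on $\mathbb S^2$ that can be run without the acceleration. We write it on $\Sn\subset\R^{n+1}$, $n\geq 2$. A \emph{target} is a $C^1$, piecewise $C^2$ curve $q_\gamma:[0,\infty)\to\Sn$. Its velocity is $p_\gamma=\dot q_\gamma$, and its acceleration is $U_\gamma=\dot p_\gamma+\|p_\gamma\|^2q_\gamma$. Put
\[
\Pi_q=I-qq^T,\qquad W=p_\gamma q_\gamma^T-q_\gamma p_\gamma^T .
\]
The agents $(q_i,p_i)\in T\Sn$, $1\le i\le N$, obey
\begin{equation}\label{main}
\begin{aligned}
\dot q_i&=p_i,\\
\dot p_i&=-\|p_i\|^2q_i+\frac1N\sum_{j=1}^N\sigma(\|q_i-q_j\|^2)\Pi_{q_i}q_j
+c_q\Pi_{q_i}q_\gamma+c_p(Wq_i-p_i)+U_i .
\end{aligned}
\end{equation}
Here $c_q,c_p>0$ are the tracking coefficients, $\sigma\in C^1([0,4])$ is the inter-agent coefficient, and $U_i$ is an optional extra control. The vector $Wq_i$ equals $P_{q_\gamma\to q_i}p_\gamma$, where $P_{z_1\to z_2}=\ip{z_1}{z_2}I+z_2z_1^T-z_1z_2^T$ is the regularized rotation operator of \cite{CKS}.

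The practical rendezvous theorem of \cite{CKS} concerns $U_i=0$. It differs from the flat statement in two ways: the speed of the target must be bounded, and the coefficients are taken large after the initial state is given. We ask what a \emph{fixed} pair of coefficients can do. Is every target with small acceleration caught from almost every initial state? The answer depends on the speed of the target, and we determine the threshold exactly.

\begin{definition}
Let $\cT(V,a)$ be the set of targets with $\|p_\gamma\|\le V$ and $\|U_\gamma\|\le a$ at all times. With $m=\sqrt{c_q+c_p^2/4}$ and $s_+=\max(s,0)$, the \emph{critical speed} $v_*>0$ is given by
\begin{equation}\label{vstar}
v_*^2=m^2-\frac{(nc_p/2-m)_+^2}{(n-1)^2}.
\end{equation}
\end{definition}

On $\mathbb S^2$ this reads
\[
v_*^2=\begin{cases}
c_q+c_p^2/4,&\text{if } 3c_p^2\le4c_q,\\[2pt]
c_p\big(\sqrt{c_p^2+4c_q}-c_p\big),&\text{if } 3c_p^2\ge4c_q.
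\end{cases}
\]
Below this speed, the flat conclusion holds outside a set of measure zero.

\begin{maintheorem}\label{thm1}
Let $U_i=0$ and $0\le V<v_*$. There are $\delta,C>0$, depending only on $n$, $c_p/\sqrt{c_q}$ and $V/\sqrt{c_q}$, with the following property. Let $N\geq1$, let $\|\sigma\|_{C^1}\le\delta c_q$, and fix a target in $\cT(V,\delta c_q)$. Then, for almost every initial state in $(T\Sn)^N$, all distances $\|q_i-q_j\|$ tend to zero exponentially, and
\begin{equation}\label{estimate}
\limsup_{t\to\infty}\max_{1\le i\le N}\|q_i(t)-q_\gamma(t)\|\le\frac{C}{c_q}\limsup_{t\to\infty}\|U_\gamma(t)\| .
\end{equation}
\end{maintheorem}

Above it, no positive bound on the acceleration is small enough.

\begin{maintheorem}\label{thm2}
Let $U_i=0$, $V>v_*$, $N\ge1$ and $\sigma(0)\ge0$. For all $a,\varepsilon>0$ there are a smooth target in $\cT(V,a)$ and a nonempty open set of initial states for which
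\[
\|q_i(t)+q_\gamma(t)\|<\varepsilon\qquad\text{for all } t\ge0 \text{ and all } i .
\]
The same open set has this property for every target whose position and velocity are sufficiently close to those of this target, uniformly in time.
\end{maintheorem}

\begin{remark}
\begin{enumerate}
\item We always have $c_q<v_*^2<\frac{n}{n-1}c_q$. Thus a large velocity alignment coefficient cannot make up for a weak bonding force.
\item Uniform motion does not reveal the threshold. On $\mathbb S^2$, a single agent converges from almost every initial state to a target with $U_\gamma=0$, at any speed (Remark \ref{rem:uniform}). Nor is the threshold visible near the target (Lemma \ref{lem:capture}).
\item In Theorem \ref{thm1}, the null set depends on the target, and $\sigma$ may change sign. If $U_\gamma(t)\to0$, then \eqref{estimate} gives complete rendezvous.
\end{enumerate}
\end{remark}

Trapping is not peculiar to the operator $P$. Consider one agent with the law
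\begin{equation}\label{general}
\dot q=p,\qquad \dot p=-\|p\|^2q+F(q,q_\gamma)+\mathsf T(q,q_\gamma)p_\gamma-c_pp ,
\end{equation}
where $F(q,q_\gamma)\in T_q\Sn$ and the linear map $\mathsf T(q,q_\gamma):T_{q_\gamma}\Sn\to T_q\Sn$ are smooth and $O(n+1)$-equivariant. Suppose that the agent and the target move on one great circle. Let $\theta$ be the angle from the target to the agent, and $\omega$ the signed speed of the target. Then \eqref{general} becomes
\begin{equation}\label{circle}
\ddot\theta+c_p\dot\theta+\phi(\theta)+k(\theta)\omega=-\dot\omega ,
\end{equation}
where $\phi$ is odd, $k$ is even, and both are $2\pi$-periodic. For \eqref{main}, $\phi=c_q\sin\theta$ and $k=0$.

\begin{maintheorem}\label{thm3}
Assume that $\phi>0$ on $(0,\pi)$, $\phi'(0)>0$, $k(0)=0$, and $\phi'(\pi)+k(\pi)^2-c_pk(\pi)\ne0$. Then there are $V,d>0$ such that, for every $a>0$, some target in $\cT(V,a)$ satisfies $\inf_{t\geq0}\|q(t)-q_\gamma(t)\|\ge d$ for a nonempty open set of initial states of \eqref{general}.
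\end{maintheorem}

A term quadratic in the velocities does remove the obstruction.

\begin{maintheorem}\label{thm4}
Let $U_i=\Pi_{q_i}(2Wp_i-W^2q_i)$. There are $\delta,C>0$, depending only on $n$ and $c_p/\sqrt{c_q}$, such that the conclusion of Theorem \ref{thm1} holds whenever $\|\sigma\|_{C^1}\le\delta c_q$ and $\sup_t\|U_\gamma\|\le\delta c_q$. No bound on the speed is needed.
\end{maintheorem}

On $\mathbb S^2$, with $w_\gamma=q_\gamma\times p_\gamma$, this control is $\ip{w_\gamma}{q_i}(2q_i\times p_i-\Pi_{q_i}w_\gamma)$. Its first term is the velocity part of the extra control in \cite{CKS}. Its second, centrifugal, term does not appear in that control in the arXiv version, and is needed for the cancellation used here. Such compensation terms are familiar; see \cite{CKS2,WK}.

Formula \eqref{vstar} has a simple origin. At the antipode of a target moving uniformly with speed $\omega$, the exponents are $-c_p/2\pm m$ along the track and $-c_p/2\pm\sqrt{m^2-\omega^2}$ in the $n-1$ transverse directions. A target that stops and restarts in perpendicular directions makes each direction play both roles in turn. It can stabilize the antipode if the mean of the $n$ larger exponents is negative. If $\omega>m$, it can also use the transverse oscillation to turn expanding directions into contracting ones.

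The main difficulty is to show that no target can do better. Estimate \eqref{estimate} is a form of almost global input-to-state stability \cite{A} for small inputs. The closest general theorem, due to Angeli and Praly \cite{AP}, treats small perturbations of a fixed system with isolated equilibria. Here the velocity of the target ranges over a whole ball, and the undesired equilibria bifurcate at the speed $\sqrt{c_q}<v_*$. An agent may pass between them infinitely often, so their eigenvalues do not decide the question. The key step is Lemma \ref{lem:key}, which shows that a connecting orbit never crosses the great circle of the target and does not approach it too quickly. From this we build an indefinite quadratic form that compares two solutions at any distance from each other, uniformly in $N$.

Several ideas come from elsewhere. The moving frame is that of \cite{CKS}. The exponentially weighted energy in Lemma \ref{lem:key} is suggested by the theory of front speeds \cite{LMN}. Monotone quadratic forms and the resulting trace estimate follow \cite{BW,W}, and the use of volume growth to prove almost global convergence goes back to \cite{R}. The role of spectral separation in the instability of slowly varying linear systems is classical \cite{SL}. The principle that sinks can be created when domination or volume expansion fails is that of \cite{BDP}.

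Section \ref{sec2} introduces the moving frame and the estimates near the target. Section \ref{sec3} describes the orbits that never reach a uniformly moving target. In Section \ref{sec4} we derive the differential inequality for the quadratic form. Theorems \ref{thm1}, \ref{thm2} and \ref{thm4} are proved in Section \ref{sec5}, and Section \ref{sec6} lists what remains open. Theorem \ref{thm3} is proved in Appendix \ref{app}.

\section{Preliminary: normalization and reference frame decomposition}\label{sec2}

\subsection{Normalization}
We use $\sqrt{c_q}\,t$ as the time variable. This divides speeds by $\sqrt{c_q}$, and divides accelerations and $\sigma$ by $c_q$. Thus we may assume
\[
c_q=1,\qquad c_p=2\beta,\qquad m=\sqrt{1+\beta^2}.
\]
For $V\geq0$, the condition $V<v_*$ is equivalent to
\begin{equation}\label{subcritical}
V<m\qquad\text{and}\qquad m+(n-1)\sqrt{m^2-V^2}>n\beta .
\end{equation}
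Since $m>\beta$, \eqref{vstar} gives $v_*>1$. By the strict concavity of the square root,
\[
n\beta\le m+(n-1)\sqrt{m^2-v_*^2}<n\sqrt{m^2-\tfrac{n-1}{n}v_*^2},
\]
so $v_*^2<n/(n-1)\le2$.

We consider the slightly more general system
\begin{equation}\label{ambient}
\ddot q_i+2\beta\dot q_i+\mu_iq_i=q_\gamma+2\beta Wq_i+f_i(t,q),\qquad \mu_i=\|p_i\|^2+\ip{q_i}{q_\gamma}.
\end{equation}
The forces $f_i(t,q)\in T_{q_i}\Sn$ are $C^1$ in $q=(q_1,\dots,q_N)$. They and their $q$-derivatives are piecewise continuous in $t$. Our standing assumption, with $0<\delta\le1$, is
\begin{equation}\label{H}
q_\gamma\in\cT(V,\delta),\qquad \|f_i\|\le\delta,\qquad \sum_i\|f_i(t,q)-f_i(t,\tilde q)\|^2\le\delta^2\sum_i\|q_i-\tilde q_i\|^2 .
\end{equation}
The pair force in \eqref{main} has a Lipschitz constant $L\le C\|\sigma\|_{C^1}$. Hence the cooperative term satisfies
\[
\|f_i(q)-f_i(\tilde q)\|\le L\|q_i-\tilde q_i\|+\frac LN\sum_j\|q_j-\tilde q_j\|,
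\]
and it obeys \eqref{H} when $\|\sigma\|_{C^1}$ is small, independently of $N$.

From \eqref{ambient} we get $\frac{d}{dt}\|p_i\|\le2+2\beta V-2\beta\|p_i\|$. So solutions are global, and
\begin{equation}\label{velocity}
\|p_i-Wq_i\|\le R:=2V+2/\beta\qquad\text{for all large }t.
\end{equation}
Differential inequalities are understood almost everywhere. In Sections \ref{sec2}--\ref{sec4}, the positive constants $c,C$ never depend on $N$, on $\delta$, or on the particular target and forces.

\subsection{The moving frame}
Let $\dot S=WS$ with $S(0)=I$, and put $e=q_\gamma(0)$. Then $S$ is orthogonal and $q_\gamma=Se$. Define
\[
y=S^Tp_\gamma\in e^\perp,\qquad \omega=\|y\|,\qquad \Omega=S^TWS=ye^T-ey^T,\qquad M=\omega^2I+\Omega^2 .
\]
We have $\dot y=S^TU_\gamma$ and $\|\dot\Omega\|=\|U_\gamma\|$. If $y\ne0$, then $M$ is $\omega^2$ times the orthogonal projection onto $\{e,y\}^\perp$.

Set $x_i=S^Tq_i$ and $v_i=\dot x_i=S^T(p_i-Wq_i)$. We omit the index when only one agent is involved. Since $\ddot q=S(\dot v+2\Omega v+\Omega^2x+\dot\Omega x)$, equation \eqref{ambient} becomes
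\begin{equation}\label{frame}
\dot x=v,\qquad \dot v=-\|v\|^2x+\Pi_x(e-Mx-2\Omega v)-2\beta v+g,\qquad g=S^Tf-\dot\Omega x .
\end{equation}
We regard $b=(x,v,y)$ as a point of $\mathcal X=T\Sn\times e^\perp$. Put $r=\|x\wedge e\wedge y\|$, so that $r^2=\ip{Mx}{x}$, and define
\[
E=\tfrac12\big(\|v\|^2+\|x-e\|^2+r^2\big),\qquad \cL=E-\varkappa\ip ve,\qquad \varkappa=\frac{\beta}{5+2\beta^2}.
\]
Because $|\ip ve|=|\ip v{e-x}|\le E$ and $\varkappa<1/2$, we have $E/2\le\cL\le3E/2$.

\subsection{Estimates near the target}

\begin{lemma}\label{lem:capture}
There is $C>0$, depending only on $\beta$, such that the following holds when $\delta$ is small in terms of $\beta$. If $\cL(b(t))<1/4$ at some time, then this remains true at all later times, and
\[
\limsup_{t\to\infty}\sqrt{\cL(b(t))}\le C\limsup_{t\to\infty}\big(\|U_\gamma\|+\|f\|\big).
\]
\end{lemma}

\begin{proof}
By \eqref{frame},
\begin{equation}\label{energy}
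\dot E=-2\beta\|v\|^2+\ip gv+\ip{x\wedge e\wedge y}{x\wedge e\wedge\dot y}.
\end{equation}
With $\xi=\ip xe$, we also have
\[
\frac d{dt}\ip ve=(r^2-\|v\|^2)\xi+1-\xi^2-2\ip{\Omega v}{\Pi_xe}-2\beta\ip ve+\ip ge .
\]
For $u\perp x$,
\[
|\ip{\Omega v}{u}|=|\ip{x\wedge e\wedge y}{x\wedge v\wedge u}|\le r\|v\|\|u\|.
\]
If $\cL\le1/4$, then $E\le1/2$. Hence $\xi\ge1/2$ and $1-\xi^2\ge\frac34\|x-e\|^2$, and Young's inequality gives
\[
\frac d{dt}\ip ve\ge\tfrac14\big(r^2+\|x-e\|^2\big)-(5+2\beta^2)\|v\|^2-\|g\|\|x-e\| .
\]
Therefore $\dot\cL\le-\frac{\varkappa}{3}\cL+C(\|U_\gamma\|+\|f\|)\sqrt\cL$ on $\{\cL\le1/4\}$. Both assertions follow.
\end{proof}

To compare two solutions of \eqref{ambient} with the same target, we mark the second with a tilde and write
\[
D_i=q_i-\tilde q_i,\qquad d_i^2=\|D_i\|^2+\|\dot D_i\|^2 .
\]
Let $\alpha_0=\beta-\sqrt{(\beta^2-1)_+}$ and $X_i=(\Pi_ex_i,\Pi_ev_i)$.

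\begin{lemma}\label{lem:contract}
Let $0<\alpha<\alpha_0$. There are $\ell\in(0,1/4)$ and a smooth family of positive definite matrices $\mathsf P(y)$ such that the following holds for small $\delta$. As long as $\cL(b_i),\cL(\tilde b_i)\le\ell$, the quantity $\cN_i=\ip{\mathsf P(y)(X_i-\tilde X_i)}{X_i-\tilde X_i}$ satisfies
\[
cd_i^2\le\cN_i\le Cd_i^2,\qquad \dot\cN_i+2\alpha\cN_i\le-cd_i^2+Cd_i\|f_i-\tilde f_i\| .
\]
\end{lemma}

\begin{proof}
Near $(x,v)=(e,0)$, the vector $X$ is a coordinate system. In it, \eqref{frame} reads
\[
\dot X=A(y)X+B(X,y)+(0,\Pi_eg),
\]
where $B$ is smooth and vanishes to second order at $X=0$. The linear part is the equation $\ddot u+2\beta\dot u+(I+M)u=0$ on $e^\perp$. Its eigenvalues have real parts at most $-\alpha_0$. Let $\mathsf P$ solve the Lyapunov equation
\[
(A+\alpha I)^T\mathsf P+\mathsf P(A+\alpha I)=-2I .
\]
In $\dot\cN_i$, the terms coming from $B$, $\dot{\mathsf P}$ and $\dot\Omega$ are at most $C(\sqrt\ell+\delta)\|X_i-\tilde X_i\|^2$. They are absorbed when $\ell$ and $\delta$ are small. Finally, $\|X_i-\tilde X_i\|$ is comparable to $d_i$, because $\|y\|\le V$.
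\end{proof}

\section{Uniformly moving targets: equilibria and connecting orbits}\label{sec3}

Fix $V<v_*$. The \emph{frozen flow} $\Phi^t$ on $\mathcal X$ is defined by \eqref{frame} with $g=0$ and $\dot y=0$. It is complete, since $\|v\|$ grows at most exponentially in either direction of time. We write $\partial$ for the derivative of a function along this flow. By \eqref{energy}, $\partial E=-2\beta\|v\|^2$. Define the compact sets
\[
\cK=\{\|y\|\le V,\ \|v\|\le R,\ \cL\ge1/4\},\qquad
\cB=\{b:\Phi^tb\in\cK\text{ for all }t\in\R\}.
\]
Both $\|p\|=\|v+\Omega x\|$ and $\mu=\|p\|^2+\ip xe$ are functions on $\mathcal X$. We put
\[
\nu=\beta^2-\mu .
\]

For $y\neq0$, let $z$ be the component of $x$ in $\{e,y\}^\perp$. At an equilibrium, $v=0$ and $e-Mx$ is a multiple of $x$. Apart from $x=e$, this leaves the antipode $x=-e$ and, when $\omega>1$, the points with $\ip xe=-\omega^{-2}$ and $\ip xy=0$. We call the latter \emph{ridge points}. The relevant values are as follows.
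\begin{equation}\label{table}
\begin{array}{c|ccc}
&E&\|p\|^2&\nu\\ \hline
\text{antipode}&2&\omega^2&m^2-\omega^2\\
\text{ridge point}&1+\frac12(\omega^2+\omega^{-2})>2&\omega^{-2}&\beta^2
\end{array}
\end{equation}
These equilibria, with $\omega\le V$, form a compact set $\cB_0\subset\cB$ on which $\nu>0$.

By LaSalle's principle, every orbit in $\cB\setminus\cB_0$ has $\omega>1$, approaches the ridge points as $t\to-\infty$, and converges to the antipode as $t\to\infty$. We call it a \emph{connecting orbit}. Along it, $E\ge2$, and $\nu$ has positive limits at $\pm\infty$.

\begin{remark}\label{rem:uniform}
For $n=2$ and any fixed $y$, of any length, the frozen system has at most four equilibria, and every orbit converges to one of them. The antipode has the eigenvalue $m-\beta>0$. The ridge points are nondegenerate maxima of the potential energy, so they are exponentially unstable by the Kelvin--Tait--Chetaev theorem. By the center-stable manifold theorem, almost every orbit converges to $(e,0)$.
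\end{remark}

\begin{lemma}\label{lem:key}
Along a connecting orbit, $Y(t)=e^{\beta t}\|z(t)\|$ is a positive solution of
\begin{equation}\label{scalar}
\ddot Y=\nu Y,
\end{equation}
and $\dot Y\to\infty$ as $t\to\infty$. Along any orbit in $\cB$, the only solution of \eqref{scalar} that is bounded on $\R$ is zero.
\end{lemma}

\begin{proof}
Consider a connecting orbit, and write $x+e=u+z$ with $u\in\operatorname{span}(e,y)$. Since $\|x-e\|^2=4-\|u\|^2-\|z\|^2$,
\[
E-2=\tfrac12\big(\|\dot u\|^2+\|\dot z\|^2-\|u\|^2+(\omega^2-1)\|z\|^2\big).
\]
Let $G=\beta^2\|z\|^2-(E-2)$. Using $\dot E=-2\beta(\|\dot u\|^2+\|\dot z\|^2)$, we obtain the identity
\begin{equation}\label{identity}
\dot G+2\beta G=\beta\Big(\|\dot z+\beta z\|^2+(m^2-\omega^2)\|z\|^2+\|\dot u\|^2+\|u\|^2\Big).
\end{equation}
The right-hand side is positive, because $\omega<m$ and the orbit is not the antipodal equilibrium. So $e^{2\beta t}G$ increases strictly from its limit $0$ at $-\infty$. As $E\ge2$,
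\[
\beta^2Y^2\ge e^{2\beta t}G>0 .
\]
Thus $z$ never vanishes, and $Y$ is bounded away from zero for $t\ge0$.

Projecting \eqref{ambient} onto $\{e,y\}^\perp$ gives $\ddot z+2\beta\dot z+\mu z=0$. Hence $e^{2\beta t}z\wedge\dot z$ is constant, and it is zero because of its limit at $-\infty$. The direction of $z$ is therefore constant, and $Y$ solves \eqref{scalar}. For large $t$, $\ddot Y=\nu Y$ is bounded below by a positive number, so $\dot Y\to\infty$.

A bounded solution of \eqref{scalar} has a bounded derivative. Since $Y,\dot Y\to0$ at $-\infty$, its Wronskian with $Y$ vanishes. It is then a multiple of the unbounded function $Y$, so it is zero. At an equilibrium, the last assertion follows from $\nu>0$.
\end{proof}

We have no pointwise lower bound for $\nu$ on the connecting orbits. The next proposition replaces such a bound.

\begin{proposition}\label{prop:h}
There is a smooth function $h$ on $\mathcal X$ such that
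\[
\Lambda:=\nu-\partial h-h^2
\]
is positive on $\cB$ and equals $\nu$ on $\cB_0$.
\end{proposition}

\begin{proof}
Choose $0<\nu_0<\min_{\cB_0}\nu$, and set $\chi=(\nu_0-\nu)_+$. We first solve
\begin{equation}\label{psi}
\ddot\psi=\nu\psi-\chi
\end{equation}
along each orbit in $\cB$, with $\psi$ bounded and nonnegative. At an equilibrium, take $\psi=0$. Along a connecting orbit, $\chi$ has compact support. Let $\hat Y(t)=Y(t)\int_t^\infty Y^{-2}$. For large $t$, the function $Y$ is convex and increasing, so the integral converges and $\hat Y\le1/\dot Y$. The function $\hat Y$ solves \eqref{scalar}, and its Wronskian with $Y$ has absolute value one. The required solution is
\[
\psi(t)=\hat Y(t)\int_{-\infty}^tY\chi+Y(t)\int_t^\infty\hat Y\chi .
\]
By Lemma \ref{lem:key}, the bounded solution of \eqref{psi} is unique. It therefore defines a function $\psi\ge0$ on $\cB$.

This function is bounded on $\cB$. Otherwise there are points $b_j$ with $\psi(b_j)\ge\frac12\sup_t\psi(\Phi^tb_j)\to\infty$. Along a subsequence, $b_j$ converges, and $\psi(\Phi^tb_j)/\psi(b_j)$ converges locally uniformly to a nonzero bounded solution of \eqref{scalar}. This contradicts Lemma \ref{lem:key}. The same compactness argument, without normalization, and the uniqueness of bounded solutions show that $\psi$ is continuous. Hence so is $\partial^2\psi=\nu\psi-\chi$.

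Take a mollifier $\varrho\geq0$ on $\R$ and a smooth function $\psi_1\ge0$ on $\mathcal X$, and put
\[
\psi_2(b)=\int\varrho(t)\psi_1(\Phi^tb)\,dt .
\]
First choose $\varrho$ with small support, and then choose $\psi_1$ uniformly close to $\psi$ on $\cB$. Since $\partial^2\psi_2=\int\varrho''(t)\,\psi_1\circ\Phi^t\,dt$, the functions $\psi_2$ and $\partial^2\psi_2$ are then as close as we wish to $\psi$ and $\partial^2\psi$ on $\cB$.

Let $h=\partial\psi_2/(1+\psi_2)$. Then $\Lambda=\nu-\partial^2\psi_2/(1+\psi_2)$, which equals $\nu$ at equilibria. On $\cB$ it is uniformly close to $(\nu+\chi)/(1+\psi)\ge\nu_0/(1+\max\psi)$, so it is positive.
\end{proof}

\section{Reduction to a differential inequality for an indefinite quadratic form}\label{sec4}

We return to maneuvering targets. Let $\Lambda_0=\frac12\min_{\cB}\Lambda$ and $\cK_0=\{b\in\cK:\Lambda(b)\ge\Lambda_0\}$.

\begin{lemma}\label{lem:slow}
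Let $\varphi$ be continuous on $\cK$ and positive on $\cB_0$. There are $c,C>0$ such that the following holds for all small $\delta$. If an agent satisfies $b(t)\in\cK$ for all $t\ge t_0$, then $b(t)\in\cK_0$ for all large $t$, and
\[
\int_s^t\varphi(b(\tau))\,d\tau\ge c(t-s)-C\qquad\text{for } t\ge s\ge t_0 .
\]
\end{lemma}

\begin{proof}
The curve $b(t)$ solves the frozen equation up to an error $O(\delta)$. If the first assertion failed for a sequence $\delta\to0$, suitable time translates would converge to an entire frozen orbit in $\cK$ through a point with $\Lambda\le\Lambda_0$. This orbit would lie in $\cB$, which is impossible.

Let $c=\frac12\min_{\cB_0}\varphi$. We claim that there is $T$ such that, for small $\delta$, the mean of $\varphi(b)$ over any interval of length at least $T$ in $[t_0,\infty)$ is at least $c$. Otherwise, take counterexamples with $\delta\to0$ and lengths tending to infinity. A weak limit of their occupation measures is a $\Phi$-invariant probability measure on $\cK$ with $\int\varphi\le c$. Since $\int\partial E=0$, we have $v=0$ on its support. The support is invariant, so it lies in $\cB_0$. This is a contradiction. Intervals shorter than $T$ are accounted for by $C$.
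\end{proof}

By \eqref{subcritical}, \eqref{table} and $V^2<2$, the inequalities
\[
\sqrt\Lambda>\beta-\alpha_0,\qquad (n-1)\sqrt\Lambda+\sqrt{\Lambda+\|p\|^2}>n\beta
\]
hold on $\cB_0$. We can therefore fix $\alpha\in(0,\alpha_0)$ and $\rho\in(0,1)$ such that
\[
\varphi_1=\rho\sqrt{\Lambda_+}-(\beta-\alpha),\qquad
\varphi_2=\rho\Big((n-1)\sqrt{\Lambda_+}+\sqrt{\Lambda_++\|p\|^2}\Big)-n\beta
\]
are positive on $\cB_0$. We apply Lemma \ref{lem:slow} to both functions, and we take $\ell$ from Lemma \ref{lem:contract}.

For $\mathcal I\subset\{1,\dots,N\}$ and $t_0\ge0$, let $\Sigma(\mathcal I,t_0)$ be the closed set of states at time $t_0$ whose solutions satisfy
\[
b_i(t)\in\cK_0\quad(i\in \mathcal I),\qquad \cL(b_i(t))\le\ell\quad(i\notin \mathcal I),\qquad\text{for all } t\ge t_0 .
\]
Let $\delta$ be small. By \eqref{velocity} and Lemmas \ref{lem:capture} and \ref{lem:slow}, \emph{every solution passes through some $\Sigma(\mathcal I,t_0)$ at an integer time $t_0$.}

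For such a solution and $i\in \mathcal I$, define
\[
\eta_i(t)=\max_{t_0\le s\le t}\Big(-\int_s^t\varphi_1(b_i(\tau))\,d\tau\Big),\qquad \kappa_i=\beta-\alpha-\dot\eta_i .
\]
The function $\eta_i$ is Lipschitz. At almost every time, either $\dot\eta_i=-\varphi_1$, or $\dot\eta_i=0$ and $\varphi_1\ge0$. Together with Lemma \ref{lem:slow}, this gives
\begin{equation}\label{weights}
0\le\eta_i\le C,\qquad 0\le\kappa_i\le\rho\sqrt{\Lambda_i},
\end{equation}
where $\Lambda_i=\Lambda(b_i)$. Likewise we write $h_i=h(b_i)$.

Now take two solutions starting in $\Sigma(\mathcal I,t_0)$. A bar denotes the mean of a quantity over the two solutions. Set
\[
Z_i=\dot D_i+(\beta-\bar h_i)D_i,\qquad
\cQ=\sum_{i\in \mathcal I}e^{2\bar\eta_i}\ip{D_i}{Z_i}-\sum_{i\notin \mathcal I}\cN_i .
\]

\begin{proposition}\label{prop:cone}
If $\delta$ is small, independently of $N$, then for $t\geq t_0$,
\begin{equation}\label{cone}
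\dot\cQ+2\alpha\cQ\ge c\sum_{i=1}^Nd_i^2+\sum_{i\in \mathcal I}e^{2\bar\eta_i}\mathcal R_i ,
\end{equation}
where
\[
\mathcal R_i=\rho\big(\|Z_i\|^2+\bar\Lambda_i\|D_i\|^2\big)-2\bar\kappa_i\ip{D_i}{Z_i}\ge0 .
\]
The same inequality holds for the linearized equation along one solution starting in $\Sigma(\mathcal I,t_0)$, with differences replaced by variations and the bars removed.
\end{proposition}

\begin{proof}
Fix $i\in \mathcal I$ and omit the index. For unit vectors $q,\tilde q$ and any numbers $\mu,\tilde\mu$,
\begin{equation}\label{chord}
\ip{q-\tilde q}{\mu q-\tilde\mu\tilde q}=(\mu+\tilde\mu)(1-\ip q{\tilde q})=\bar\mu\|q-\tilde q\|^2 .
\end{equation}
Since $W$ is skew-symmetric, \eqref{ambient} yields
\[
\ip D{\ddot D+2\beta\dot D}=-\bar\mu\|D\|^2+\ip D{f-\tilde f}.
\]
Expanding $\|Z\|^2$, we find
\[
\frac d{dt}\ip DZ+2\beta\ip DZ=\|Z\|^2+\Big(\bar\nu-\frac{d\bar h}{dt}-\bar h^2\Big)\|D\|^2+\ip D{f-\tilde f}.
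\]
We have $\bar h^2\le\overline{h^2}$ and $\frac d{dt}h(b)=\partial h(b)+O(\delta)$. So the coefficient of $\|D\|^2$ is at least $\bar\Lambda-C\delta$. It follows that
\[
\Big(\frac d{dt}+2\alpha\Big)\big(e^{2\bar\eta}\ip DZ\big)\ge
e^{2\bar\eta}\Big(\mathcal R+(1-\rho)\big(\|Z\|^2+\Lambda_0\|D\|^2\big)-C\delta\|D\|^2-\|D\|\|f-\tilde f\|\Big).
\]
By \eqref{weights} and concavity, $0\le\bar\kappa\le\rho\sqrt{\bar\Lambda}$. Hence $\mathcal R\ge0$. Also $\|Z\|^2+\Lambda_0\|D\|^2\ge cd^2$, because $h$ is bounded on $\cK$.

Sum over $i\in \mathcal I$ and use Lemma \ref{lem:contract} for $i\notin \mathcal I$. By \eqref{H}, \eqref{weights} and the Cauchy--Schwarz inequality, the error terms total at most $C\delta\sum_id_i^2$. This proves \eqref{cone} for small $\delta$.

For a variation $D$, we have $D\perp q$. The variation of $\mu q$ therefore has inner product $\mu\|D\|^2$ with $D$, which replaces \eqref{chord}. The rest of the computation, including that of Lemma \ref{lem:contract}, is unchanged.
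\end{proof}

\section{Asymptotic analysis: rendezvous and trapping}\label{sec5}

\subsection{Rendezvous below the critical speed}

\begin{proposition}\label{prop:null}
Let $V<v_*$. There is $\delta>0$, depending only on $n,\beta,V$, such that the following holds under \eqref{H}. For almost every initial state of \eqref{ambient}, we have $\cL(b_i(t))\le\ell$ for all $i$ and all large $t$. Any two solutions with this property approach each other exponentially.
\end{proposition}

\begin{proof}
The last assertion is \eqref{cone} with $\mathcal I=\emptyset$. The solution maps are $C^1$ diffeomorphisms. So it remains to show that $\Sigma=\Sigma(\mathcal I,t_0)$ has measure zero when $\mathcal I\ne\emptyset$.

\smallskip
\emph{Step 1: slices.} Let $H=\max_\cK|h|$. Fix the states at time $t_0$ of the agents $i\notin \mathcal I$, and fix vectors $\zeta_i\in\R^{n+1}$ for $i\in \mathcal I$. Consider the slice
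\[
p_i=-\Pi_{q_i}\zeta_i,\qquad \ip{\zeta_i}{q_i}>H\qquad(i\in \mathcal I).
\]
It is parametrized by an open subset of $(\Sn)^{\mathcal I}$. Let $\Sigma'$ be the set of parameters whose states lie in $\Sigma$. The map $(q,\zeta)\mapsto(q,-\Pi_q\zeta)$ is a submersion from $\{\ip\zeta q>H\}$ onto $T\Sn$. By Fubini's theorem, it suffices to prove that $\Sigma'$ is null for every slice.

Let $\Psi_t$ send a parameter to $(q_i(t))_{i\in \mathcal I}$. For two distinct points of $\Sigma'$, identity \eqref{chord} gives $\ip{D_i}{\dot D_i}\ge H\|D_i\|^2$ at time $t_0$. Hence
\[
\cQ(t_0)\ge\beta\sum_{i\in \mathcal I}\|D_i\|^2>0 .
\]
By \eqref{cone}, $\cQ$ stays positive, so the vectors $D_i$, $i\in \mathcal I$, never all vanish. Thus \emph{$\Psi_t$ is injective on $\Sigma'$} for every $t\ge t_0$.

\smallskip
\emph{Step 2: growth of a determinant.} Fix a point of $\Sigma'$. Through the linearized equation, $\cQ(t)$ becomes a quadratic form on the tangent space of the slice, which has dimension $n|\mathcal I|$. Let $\mathsf G(t)$ be its matrix in a fixed orthonormal basis of the parameter space. As in Step 1, $\mathsf G(t)$ is positive definite.

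Differentiating $\ip{D_i}{q_i}=0$ gives $\ip{Z_i}{q_i}=-\ip{D_i}{p_i}$. Hence
\[
\|Z_i\|^2+\Lambda_i\|D_i\|^2=\|\Pi_{q_i}Z_i\|^2+\ip{K_iD_i}{D_i},\qquad K_i=\Lambda_iI+p_ip_i^T\ \text{ on }T_{q_i}\Sn .
\]
Put $A_i^\pm=\frac12\big(K_i^{1/4}D_i\pm K_i^{-1/4}\Pi_{q_i}Z_i\big)$. Then
\begin{align*}
\ip{D_i}{Z_i}&=\|A_i^+\|^2-\|A_i^-\|^2,\\
\mathcal R_i&=2\ip{(\rho K_i^{1/2}-\kappa_i)A_i^+}{A_i^+}+2\ip{(\rho K_i^{1/2}+\kappa_i)A_i^-}{A_i^-}.
\end{align*}
In particular, $0<\cQ\le\sum_{i\in \mathcal I}\|e^{\eta_i}A_i^+\|^2$ on nonzero tangent vectors. At each fixed time, $(e^{\eta_i}A_i^+)_{i\in \mathcal I}$ is therefore a system of linear coordinates.

The trace $\tr(\mathsf G^{-1}\dot{\mathsf G})$ can be computed by expressing the two forms $\mathsf G$ and $\dot{\mathsf G}$ in any basis. In these coordinates, $\mathsf G^{-1}\ge I$. Moreover, by \eqref{cone} and \eqref{weights},
\[
\dot{\mathsf G}+2\alpha\mathsf G\ge\bigoplus_{i\in \mathcal I}2\big(\rho K_i^{1/2}-\kappa_i\big)\ge0 .
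\]
Since $\tr K_i^{1/2}=(n-1)\sqrt{\Lambda_i}+\sqrt{\Lambda_i+\|p_i\|^2}$, we obtain
\[
\frac d{dt}\log\det\mathsf G\ge2\sum_{i\in \mathcal I}\big(\rho\tr K_i^{1/2}-n\kappa_i-n\alpha\big)=2\sum_{i\in \mathcal I}\big(\varphi_2(b_i)+n\dot\eta_i\big).
\]
By Lemma \ref{lem:slow} and \eqref{weights}, $\det\mathsf G(t)\to\infty$.

\smallskip
\emph{Step 3: growth of volume.} Write $\mathbf d^2=\sum_{i=1}^Nd_i^2$. The linearized equation has bounded coefficients. Integrating \eqref{cone} over $[t-1,t]$ therefore gives $\cQ(t)\ge c\,\mathbf d(t)^2$ for $t\ge t_0+1$. On the other hand,
\[
\cQ\le C\,\mathbf d\,\Big(\sum_{i\in \mathcal I}\|D_i\|^2\Big)^{1/2}.
\]
Together these yield $\cQ\le C\sum_{i\in \mathcal I}\|D_i\|^2$, and thus
\[
\det\mathsf G(t)\le C^{n|\mathcal I|}(\operatorname{Jac}\Psi_t)^2 .
\]
So $\operatorname{Jac}\Psi_t\to\infty$ at every point of $\Sigma'$. By Step 1 and the area formula,
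\[
\int_{\Sigma'}\operatorname{Jac}\Psi_t\le\operatorname{vol}(\Sn)^{|\mathcal I|}.
\]
Fatou's lemma now shows that $\Sigma'$ is null.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Apply Proposition \ref{prop:null} with $f_i$ equal to the cooperative term. Take a solution for which eventually $\cL(b_i)\le\ell$ for all $i$. Exchanging two agents gives another such solution. Hence $\|q_i-q_j\|\to0$ exponentially, and so $f_i\to0$. Since $\|q_i-q_\gamma\|^2\le4\cL(b_i)$, Lemma \ref{lem:capture} gives \eqref{estimate} after we undo the normalization.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
In the moving frame, the extra control is
\[
S^TU_i=\Pi_{x_i}(2\Omega v_i+\Omega^2x_i)=\Pi_{x_i}(2\Omega v_i+Mx_i).
\]
It cancels the corresponding terms of \eqref{frame}. Thus the $x_i$ solve \eqref{ambient} for the resting target $e$, with forces $f_i(x)-\dot\Omega x_i$, where $f_i$ is the cooperative term. Because $\|\dot\Omega\|=\|U_\gamma\|$, assumption \eqref{H} holds with $V=0$ when $\|\sigma\|_{C^1}$ and $\sup\|U_\gamma\|$ are small. This system is again invariant under permutations of the agents, and the preceding proof applies.
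\end{proof}

\subsection{Trapping above the critical speed}\label{sec:trap}
We use standard facts about Hill's equation $\ddot Y=H(t)Y$ with periodic $H$; see \cite{MW}. Its \emph{rotation number} is the mean number of zeros per period of a nonzero solution. This number depends continuously on the coefficient and the period. If it is not an integer, then both Floquet multipliers are nonreal and have modulus one.

\begin{proof}[Proof of Theorem \ref{thm2}]
We construct a target and a solution $q_1=\dots=q_N=q^*$ near its antipode, and then make this solution exponentially stable. Choose $v_*<s_1<s_2<V$, with $s_2<m$ if $v_*<m$.

\smallskip
\emph{Step 1: one leg.} Let $q^*$ and $q_\gamma$ lie on one great circle, with angles $\vartheta$ and $\vartheta_\gamma=\vartheta-\pi-\lambda$. The cooperative term vanishes, and \eqref{main} reduces to
\[
\ddot\vartheta=\sin\lambda-2\beta\dot\lambda .
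\]
For any smooth function $s(t)$ with $|\dot s|<1$, an exact solution is
\[
\lambda=\arcsin\dot s,\qquad\dot\vartheta=s-2\beta\lambda .
\]
Let $s$ rise from $0$ to $s_1$ and stay there for a time $\tau_1\geq0$. Let it then rise to $s_2$, stay there for a time $\tau_2\geq0$, and return to $0$. We take the three transitions monotone and constant near their endpoints. We also take their first three derivatives so small that
\[
|\dot\vartheta_\gamma|\le V,\qquad|\ddot\vartheta_\gamma|\le a,\qquad|\lambda|<\varepsilon/3 .
\]
The transitions are now fixed. The leg lasts a time $T=\tau_1+\tau_2+\mathrm{const}$. At both of its ends, the agents and the target are antipodal and at rest.

\smallskip
\emph{Step 2: the linearized equation.} Let $E_1,\dots,E_n$ be an orthonormal frame that is parallel along $q^*$. Run the first leg along the great circle tangent to $E_1$, the second along the one tangent to $E_2$, and so on cyclically. This is possible because every great circle through a point contains its antipode. We obtain a smooth target in $\cT(V,a)$.

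Linearize \eqref{main} along this solution. Split the variations of the agents into their mean and the deviations from the mean. Each such variation $J$ satisfies
\[
\nabla_t^2J+2\beta\nabla_tJ=-(\mu+\varsigma)J+\ip{p^*}Jp^*+2\beta\,\Pi_{q^*}WJ ,
\]
where $\varsigma=0$ for the mean and $\varsigma=\sigma(0)$ for the deviations. Here $\mu=\dot\vartheta^2-\cos\lambda$. The last term vanishes, since $W$ generates a rotation of a plane containing $q^*$.

The system is therefore diagonal in the frame. Up to a shift of time, each component $Y=e^{\beta t}\ip J{E_j}$ solves
\begin{equation}\label{hill}
\ddot Y=\big(\beta^2+\cos\lambda-\varsigma-\iota(t)\dot\vartheta^2\big)Y .
\end{equation}
This equation has period $nT$. The function $\iota$ is $0$ on one leg and $1$ on the other $n-1$ legs. Where $s\equiv s_j$, the coefficient equals $m^2-\varsigma-\iota s_j^2$. We need all Floquet multipliers of \eqref{hill}, for both values of $\varsigma$, to have modulus less than $e^{n\beta T}$.

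\smallskip
\emph{Step 3: the case $v_*<m$.} Take $\tau_2=0$. Since $\varsigma\ge0$, the monodromy matrix has norm at most
\[
C(1+\tau_1)^n\exp\Big(\tau_1\Big[m+(n-1)\sqrt{m^2-s_1^2}\,\Big]\Big),
\]
with $C$ independent of $\tau_1$. The bracket is less than $n\beta$, because $s_1>v_*$. Any sufficiently large $\tau_1$ will do.

\smallskip
\emph{Step 4: the case $v_*=m$.} Let $k_j=\sqrt{s_j^2-m^2}$. Counting zeros on the intervals where the coefficient is constant, we find that the rotation number of \eqref{hill} is
\[
\operatorname{rot}_\varsigma(\tau)=\frac1\pi\sum_{j=1}^2\tau_j\Big((n-1)\sqrt{k_j^2+\varsigma}+\sqrt{(\varsigma-m^2)_+}\Big)+O(1).
\]
The remainder is continuous and bounded on $[0,\infty)^2$. If $\sigma(0)=0$, the intermediate value theorem gives $\tau$ with $\operatorname{rot}_0(\tau)\notin\mathbb Z$.

If $\sigma(0)>0$, write
\[
(\operatorname{rot}_0,\operatorname{rot}_{\sigma(0)})=\mathsf M\tau+\mathsf e(\tau),
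\]
with $\mathsf e$ bounded. The ratio of the second entry to the first in column $j$ of $\mathsf M$ is a strictly decreasing function of $k_j$. Hence $\mathsf M$ is invertible. Choose $\mathsf r\in(\frac12+\mathbb Z)^2$ such that the closed ball with center $\mathsf M^{-1}\mathsf r$ and radius $\sup\|\mathsf M^{-1}\mathsf e\|$ lies in $(0,\infty)^2$. The map $\tau\mapsto\mathsf M^{-1}(\mathsf r-\mathsf e(\tau))$ sends this ball to itself. By Brouwer's theorem it has a fixed point, at which both rotation numbers are half-integers.

In either case, all multipliers of \eqref{hill} have modulus one.

\smallskip
\emph{Step 5: conclusion.} Use normal coordinates centered at $q^*(t)$ and defined by the frame. In them, \eqref{main} is a periodic $C^1$ system whose zero solution has an exponentially stable linearization. The zero solution is therefore stable under small changes of the initial state and under uniformly small perturbations of the equation. The right-hand side of \eqref{main} depends on the target only through $(q_\gamma,p_\gamma)$. Since $\|q^*+q_\gamma\|\le|\lambda|<\varepsilon/3$, both assertions follow.
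\end{proof}

\section{Conclusion}\label{sec6}
For weakly coupled agents and targets with small acceleration, the speed \eqref{vstar} separates almost global practical rendezvous from the possibility of permanent trapping. Thus a restriction on the speed is necessary for the law of \cite{CKS} with fixed coefficients and no extra control, although none is needed in a flat space. Compensating the Coriolis and centrifugal forces removes the restriction without measuring the acceleration.

We have not decided the borderline case $V=v_*$, and we give no lower bound for the size of the trapped set. When the coupling or the acceleration is comparable to $c_q$, Theorem \ref{thm2} still applies if $\sigma(0)\geq0$, but trapping might begin at a lower speed.

\appendix
\section{Other bonding forces and rotation operators}\label{app}

\begin{proof}[Proof of Theorem \ref{thm3}]
Regard \eqref{circle} as a control system with state $(\theta,\dot\theta,\omega)$ and input $\dot\omega$. Its equilibria satisfy $\phi(\theta)+k(\theta)\omega=0$. By Kalman's rank test, the linearization at an equilibrium is controllable exactly when
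\[
\Xi:=\phi'(\theta)+k'(\theta)\omega+k(\theta)^2-c_pk(\theta)\ne0 .
\]
In that case, all sufficiently close states can be steered to and from the equilibrium, with inputs and excursions as small as we wish \cite{S}. By assumption, this applies to the rest state $(\pi,0,0)$.

We claim that there are equilibria $(\theta_1,0,\omega_1)$, with $\theta_1\in(0,\pi]$ and $|\omega_1|$ arbitrarily large, that have the following property. For every $a>0$, the rest state can be steered to this equilibrium and back with $|\dot\omega|\le a$. During the motion, $|\omega|$ is bounded and $\theta$ stays away from $2\pi\mathbb Z$, both independently of $a$.

Suppose first that $k(\pi)=0$. By symmetry, $k'(\pi)=0$. Every state $(\pi,0,\omega)$ is then an equilibrium with $\Xi=\phi'(\pi)\ne0$. Finitely many local maneuvers along this line prove the claim.

Suppose next that $k(\pi)\ne0$, and let $\theta_0$ be the largest zero of $k$ in $[0,\pi)$. On $(\theta_0,\pi]$ the equilibria are $\omega=w(\theta):=-\phi(\theta)/k(\theta)$. We have $|w|\to\infty$ as $\theta\downarrow\theta_0$. Indeed, either $\phi(\theta_0)>0$, or $\theta_0=0$, in which case $\phi'(0)>0$ and $k=O(\theta^2)$. On this branch $\Xi=k(k-c_p-w')$, and $w'$ is unbounded near $\theta_0$. So there are points $\theta_1$ arbitrarily close to $\theta_0$ with $\Xi\ne0$.

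Let $\Theta:\R\to[\theta_1,\pi]$ be smooth, equal to $\pi$ near $-\infty$ and to $\theta_1$ near $+\infty$. Prescribe $\theta(t)=\Theta(\epsilon t)$, and write $\omega=w(\theta)+u$. Then \eqref{circle} becomes
\[
\dot u+k(\theta)u=-\ddot\theta-\big(c_p+w'(\theta)\big)\dot\theta .
\]
The right-hand side is $O(\epsilon)$ and has compact support. The coefficient $k(\theta)$ has a fixed sign and is bounded away from zero. Hence there is a solution with $u,\dot u=O(\epsilon)$ that tends to zero at $\pm\infty$. Along it, $\dot\omega=O(\epsilon)$. Replace its two infinite tails by local maneuvers at the two controllable equilibria. The return trip is constructed in the same way, and the claim is proved.

Now form a leg by going to the equilibrium, remaining there for a time $\tau$, and returning to rest. Concatenate such legs along a parallel frame, as in Section \ref{sec:trap}. The subgroup $O(n-1)$ fixes the current great circle pointwise. By equivariance under this subgroup, the linearization of \eqref{general} is diagonal in the frame, with one coefficient along the track and another in all transverse directions.

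After multiplication by $e^{c_pt/2}$, every component solves a time translate of one Hill equation. While the system stays at the equilibrium, the transverse coefficient of this equation is
\[
c_p^2/4-\omega_1^2+O(1+|\omega_1|),
\]
where the error comes from the bounded derivatives of $F$ and $\mathsf T$. Fix $\omega_1$, independently of $a$, so that this number is negative. The rotation number then tends to infinity with $\tau$, so it is not an integer for some $\tau$. For this $\tau$, the constructed solution is exponentially stable. An open set of initial states therefore remains close to it, and hence at a fixed positive distance from the target.
\end{proof}

\end{document}
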